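# The Inductive Bias of Attribute Hierarchies: Depth, Strahler Number and the Capacity of a Term

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Haussler's measurements of inductive bias for tree-structured and linear attributes are the same for every choice of value hierarchies. We ask how the bias actually depends on the hierarchies. For $k$-DNF concepts over any given attributes, we determine the largest Vapnik–Chervonenkis dimension per term to within an absolute constant factor. It depends on two numbers for each hierarchy, its depth and its Strahler number. Depth is charged in full only from the fourth deepest attribute on. A large Strahler number is charged only in the presence of a second one, or of two deep attributes. Hence a comb is a stronger bias than a balanced tree when terms have two or three atoms, and a much weaker bias when they have four. The other concept classes obey different laws. Strahler numbers have no effect on $k$-CNF concepts. Every depth affects the number of examples needed to exhaust a conjunctive version space. For internal disjunctive concepts whose size is at most the number of attributes, all hierarchies give the same bias up to a constant factor, and it can be stronger than that of real-valued attributes by a logarithmic factor.

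## Introduction

Whoever arranges the values of an attribute in a hierarchy decides which generalizations a learner will be able to express. The hierarchy is thus part of the inductive bias. Haussler [11] proposed to measure bias by the growth function and the VC dimension, and he estimated both for conjunctive, $k$-DNF, $k$-CNF and internal disjunctive concepts. His upper bounds replace each tree by a linear order on its leaves, and his lower bounds keep only two values of each attribute. Neither sees the hierarchy.

We ask what is lost in this way. *Which features of the hierarchies determine the strength of the bias?* For example, is it more restrictive to arrange $L$ values in a balanced binary tree, or in a comb, which splits off one value at a time?

Our main result, Theorem 3.1, answers the question for $k$-DNF concepts. Let the attributes have depths $d_1\ge\dots\ge d_n$ and Strahler numbers $r_1,\dots,r_n$. Then the largest VC dimension per term that can be reached with at most $s$ terms is, within absolute constant factors,

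$$k\log\frac{2n}{k}+\sum_{i=4}^{k}\log\min(d_i,s)+\log\bigl(1+\min(b,\log s)\bigr).$$

Here $b$ is the largest value of $\min(r_i,r_j)$ or $\min(r_i,\log d_j,\log d_l)$ over distinct attributes that can occur in one term. The following table gives the order of this quantity for fixed $n=k$, identical attributes with $L$ values, and $s\ge L$.

| Attribute | $k=1$ | $k=2,3$ | $k\ge4$ |
|---|---|---|---|
| nominal | $1$ | $1$ | $1$ |
| comb | $1$ | $1$ | $\log L$ |
| balanced binary tree | $1$ | $\log\log L$ | $\log\log L$ |
| linear | $1$ | $\log\log L$ | $\log L$ |

The comb and the balanced tree change places at $k=4$. Different hierarchies also interact: a balanced tree with one comb gives a constant, while a balanced tree with two combs gives $\log\log L$.

The closest earlier results concern the two extremes, Boolean and real-valued attributes. Littlestone [14] proved the Boolean lower bound used in [11]. Blumer et al. [2] showed that forming unions of $s$ concepts multiplies the VC dimension by $O(s\log s)$, and Eisenstat and Angluin [9] showed that the logarithm can be needed. Csikós, Kupavskii and Mustafa [6] proved that it is needed for half-spaces in four or more dimensions, by way of orthants and constructions from [12, 15]. The iterated logarithm is known from $\varepsilon$-nets for boxes in two and three dimensions, where the upper bound is due to Aronov, Ezra and Sharir [1] and the lower bound to Pach and Tardos [15]. The last row of the table is what these results lead one to expect, and we use several of their ideas. Our contribution is a formula for arbitrary hierarchies and mixtures of them, with constants independent of $n$ and $k$. We know of no earlier result of this kind.

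Section 1 defines the two parameters. Section 2 treats the exhaustion of conjunctive version spaces, and Section 3 proves the main theorem. Section 4 turns it into matching bounds on sample complexity, attained in polynomial time for fixed $k$. Sections 5 and 6 treat $k$-CNF and internal disjunctive concepts.

### Notation

Logarithms written "log" are binary. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless a subscript is shown. The *trace* of a concept on a set $I$ of instances is its intersection with $I$. We write $\Pi_H(m)$ for the largest number of traces of $H$ on at most $m$ instances. As in [11], measurability assumptions are left implicit.

## 1. Attributes, Depth and Rank

An attribute has at least two values, and we identify each elementary atom with the nonempty set of values that satisfy it. For a tree-structured attribute this is the set of leaves below a node. For a linear attribute it is an interval. The set of all values counts as an atom. The instance space $X$ is the product of the value sets of $n$ attributes.

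A *term*, or pure conjunctive concept, is a conjunction of atoms. Two atoms of one attribute are disjoint or intersect in an atom, so a nonempty term needs at most one atom per attribute. A *$k$-DNF concept* is a disjunction of terms with at most $k$ atoms each. Throughout, $1\le k\le n$.

**Definition 1.1.** The *depth* of an attribute is the largest number of atoms in a strictly increasing chain. Its *rank* is the largest $r$ for which there are atoms $a_u$, indexed by the binary strings of length at most $r$, such that $a_{u0}$ and $a_{u1}$ are disjoint subsets of $a_u$. Either number may be infinite.

The rank of a tree is its Strahler number, which was used for decision trees in [7]. With $L$ values, the pair (depth, rank) is $(2,1)$ for a nominal attribute, $(L,1)$ for a comb, $(1+\log L,\log L)$ for a complete binary tree, and $(L,\lfloor\log L\rfloor)$ for a linear attribute. We number the attributes so that their depths satisfy $d_1\ge\dots\ge d_n$, and write $r_i$ for their ranks.

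We use three elementary properties of an attribute of depth $d$.

(P1) Each value lies in at most $d^2$ atoms.

(P2) Any finite set of instances can be ordered so that the trace of each atom of the attribute is an interval.

(P3) If $p\le d$, there are atoms $a_0\subsetneq\dots\subsetneq a_{p-1}$ and values $x_0,\dots,x_{p-1}$ such that $x_i\in a_j$ exactly when $i\le j$. We call $x_i$ *level $i$* and $a_j$ *bound $j$*.

We also use Sauer's lemma: a class of VC dimension $v$ has at most $\sum_{j\le v}\binom mj$ traces on $m$ instances, and this is at most $(em/v)^v$ for $m\ge v\ge1$. Finally we need the following results.

**Theorem 1.2** ([11, Theorems 3.3, 3.6 and 4.7]; part (iv) is from [8]).

(i) *The probability that some hypothesis in $H$ with error above $\varepsilon$ is consistent with $m$ random examples is at most $2\Pi_H(2m)2^{-\varepsilon m/2}$.*

(ii) *The terms on $n$ attributes have VC dimension between $n$ and $2n$. Those with at most $k$ atoms have VC dimension at least $k\lfloor\log(n/k)\rfloor$.*

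(iii) *The $k$-CNF concepts with at most $s$ clauses have VC dimension at most $4ks\log(4ks\sqrt n)$. The internal disjunctive concepts of size at most $s$ have VC dimension at most $4s\log(4s\sqrt n)$.*

(iv) *For $\varepsilon<1/8$ and $\delta\le1/100$, learning a class of VC dimension $v\ge2$ requires $\Omega((v+\log(1/\delta))/\varepsilon)$ examples.*

By (ii), the terms with at most $k$ atoms have VC dimension at least

$$k\max(1,\lfloor\log(n/k)\rfloor)\ge\tfrac13k\log(2n/k).\tag{1}$$

## 2. Exhausting a Conjunctive Version Space

The VC dimension of the pure conjunctive concepts hardly depends on the hierarchies. Their growth function does.

**Lemma 2.1.** *Let $H$ consist of the terms with at most $k$ atoms and the empty concept. For all $\lambda\ge2$ and $m\ge1$,*

$$\log\Pi_H(m)\le1+\log\min(m,|X|)+\log\binom nk+10\sum_{i=1}^k\log\min(d_i,\lambda)+\frac m{8\lambda}.$$

**Proof.** Fix a set $I$ of at most $m$ instances and a set of $k$ attributes. Suppose that $p$ of these attributes have depth above $\lambda$. A term with nonempty trace covers some member of $I$. By (P1), there are at most $|I|\prod d_i^2$ choices for its atoms on the other $k-p$ attributes, the product being taken over those attributes. The terms on the $p$ deep attributes have VC dimension at most $2p$, so their number of traces is at most

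$$\sum_{j\le2p}\binom mj\le(16\lambda)^{2p}\Bigl(1+\frac1{16\lambda}\Bigr)^m\le\lambda^{10p}\,2^{m/(8\lambda)}.$$

Multiply these bounds, sum over the sets of $k$ attributes, and add one for the empty trace. □

A version space is *$\varepsilon$-exhausted* if all its members have error at most $\varepsilon$. Let $E(\varepsilon,\delta)$ be the least number of random examples that $\varepsilon$-exhaust the version space of pure conjunctive concepts with probability at least $1-\delta$, for every pure conjunctive target and every distribution. General upper bounds on such quantities are given in [16]. Here the order can be written down explicitly.

**Theorem 2.2.** *For $\varepsilon<1/8$ and $\delta\le1/100$ we have $E(\varepsilon,\delta)=\Theta((G+\log(1/\delta))/\varepsilon)$, where*

$$G=\log\min(|X|,1/\varepsilon)+\sum_{i=1}^n\log\min(d_i,1/\varepsilon).$$

**Proof.** Apply Lemma 2.1 with $k=n$ and $\lambda=1/\varepsilon$. When $\varepsilon m\ge1$, the logarithm of the bound in Theorem 1.2(i) is at most $2+10G+\log(2\varepsilon m)-\varepsilon m/4$. This gives the upper bound.

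Theorem 1.2(iv) gives $E=\Omega((n+\log(1/\delta))/\varepsilon)$, so in the rest of the lower bound we may lose an additive $O(n)$ in $G$. Take the empty target concept. Suppose we have disjoint groups of instances, of sizes $2\le p_j\le1/(4\varepsilon)$, and one further instance $z$. Suppose also that every selection of at most one instance per group is the trace of a term on these instances. Put $S=\sum_j\ln p_j$. We claim that $E>S/(8\varepsilon)$.

Give each instance of group $j$ probability $w_j=4\varepsilon\ln p_j/S$, and give the remaining probability to $z$. Draw $m\le S/(8\varepsilon)$ examples, and let $Y_j$ count the unseen instances of group $j$. Then $\mathbf EY_j\ge p_je^{-2w_jm}\ge1$. Also $\mathbf EY_j^2\le\mathbf EY_j+(\mathbf EY_j)^2$, because $1-2w_j\le(1-w_j)^2$. Hence $Y_j>0$ with probability at least $1/2$. Selecting an unseen instance from every group that has one gives a consistent hypothesis. Its error is at most $4\varepsilon$ and has mean at least $2\varepsilon$, so it exceeds $\varepsilon$ with probability at least $1/3$. This proves the claim.

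We apply the claim twice, discarding groups of size one. First, every single instance is a term, so we can use one group of size $\min(|X|-1,\lfloor1/(4\varepsilon)\rfloor)$. Since $d_1\le|X|$, this accounts for the first summand of $G$ and for the summand $i=1$.

Second, pair attribute $2j-1$ with attribute $2j$, and let $p_j=\min(d_{2j}-1,\lfloor1/(4\varepsilon)\rfloor)$. The instances of group $j$ have levels $(i,p_j+1-i)$ on pair $j$, for $1\le i\le p_j$, and level 0 elsewhere. Let $z$ have levels $(p_1,p_1)$ on the first pair. The bounds $(i,p_j+1-i)$ select one instance of group $j$, and the bounds $(0,0)$ select none. This accounts for the summands $i\ge2$. □

## 3. The Bias of k-DNF Concepts

Let $D(s)$ be the VC dimension of the $k$-DNF concepts on $X$ with at most $s$ terms. On a finite space $D(s)$ eventually stops growing because the instances run out. We therefore measure the *capacity per term*

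$$\kappa(s)=\max_{1\le t\le s}D(t)/t,$$

and return to $D(s)$ itself in Section 4. With maxima taken over distinct indices, let

$$b_2=\max_{i,j}\min(r_i,r_j),\qquad b_3=\max_{i,j,l}\min(r_i,\log d_j,\log d_l).$$

Put $b=0$ if $k=1$, $b=b_2$ if $k=2$, and $b=\max(b_2,b_3)$ if $k\ge3$.

**Theorem 3.1.** *For every instance space defined by $n$ tree-structured or linear attributes, every $k\le n$ and every $s\ge1$, we have $\kappa(s)=\Theta(\beta(s))$, where*

$$\beta(s)=k\log\frac{2n}{k}+\sum_{i=4}^{k}\log\min(d_i,s)+\log\bigl(1+\min(b,\log s)\bigr).$$

The proof occupies the rest of this section, beginning with the upper bound. Counting all traces of a term would cost $\log s$ per term. To avoid this we cut terms into pieces and count the pieces by size, in the manner of [1] and of the shallow-cell complexity of [4].

Call a family of nonempty subsets of $I$ *$(M,p)$-sparse*, where $M,p\ge1$, if for each $j$ it has at most $Mj^p|I|$ members of size $j$.

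**Lemma 3.2.** *If every subset of $I$ is a union of at most $t$ members of an $(M,p)$-sparse family, then $|I|=O(t(\log M+p\log2p))$.*

**Proof.** Let $P$ be a uniformly random subset of $I$. Let $Z$ be the total size of those members of the family that lie in $P$ and have more than $q$ elements. Then

$$\mathbf EZ\le M|I|\sum_{j>q}j^{p+1}2^{-j}\le|I|/4$$

for some $q=O(\log M+p\log2p)$. We always have $|P|\le tq+Z$. Taking expectations gives $|I|\le4tq$. □

A *chain* is a family of sets ordered by inclusion. Its *top* is its largest member.

**Lemma 3.3.** *Given three chains of subsets of $I$, there are $O(j^2|I|)$ sets of size $j\ge1$ that are intersections of one member from each chain.*

**Proof.** Order $I$ in three ways, so that the members of the $i$th chain are initial segments of the $i$th order. Send an element with positions $p_1,p_2,p_3$ to the point $(4^{p_1},4^{p_2},4^{p_3})$. The intersection of initial segments of lengths $q_1,q_2,q_3$ is cut off by the half-space $\sum_i4^{-q_i}x_i<7/2$. This remains true after a small perturbation into general position. Clarkson and Shor [5] proved that half-spaces cut off $O(j^2N)$ subsets of size at most $j$ from $N$ points in $\mathbb R^3$. □

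The rank enters as the overlap incurred when an attribute is decomposed into chains.

**Lemma 3.4.** *Let $I$ be a finite nonempty set of instances, consider an attribute of depth $d$ and rank $r$, and put $\rho=\min(r,\log|I|)$. There is a collection of chains of subsets of $I$, each with at most $d$ members, such that*

(a) *the trace of each atom is a union of at most two members of the chains, and*

(b) *each instance lies in the tops of at most $2\rho+4$ chains.*

**Proof.** For a tree-structured attribute, the distinct nonempty traces form a tree under inclusion. Give each trace the rank of the family of traces contained in it. These ranks are at most $\rho$ and do not increase downward. No node has two children of its own rank, since its rank would then be larger. The connected sets of nodes of equal rank are therefore chains. The traces containing a given instance form a path from the root, and this path meets at most $\rho+1$ of the chains.

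For a linear attribute, let $L$ values occur in $I$, so that $L\le d$ and $\lfloor\log L\rfloor\le\rho$. Build a balanced binary tree over these values, with $\lceil\log L\rceil+1$ levels. For each node take the chain of its initial segments and the chain of its final segments. An interval of two or more values splits, at the lowest node containing it, into a final segment of the left child and an initial segment of the right child. A single value is itself a node. □

The next lemma shows that one large rank does no harm unless *both* of the other attributes are deep.

**Lemma 3.5.** *Let $I$ be a set of at most $N$ instances, put $B=1+\min(b,\log N)$, and fix $\min(k,3)$ attributes. There is an $(O(B^3),2)$-sparse family on $I$ such that the trace of every term on these attributes is a union of at most 20 of its members.*

**Proof.** If there are fewer than three attributes, add dummy attributes of depth 1 and rank 0, each represented by the single chain $\{I\}$. Call the attributes $A,A',A''$, where $A$ has the largest rank $r$ and the depths of the other two satisfy $d'\ge d''$. By the definition of $b$, the ranks of $A'$ and $A''$ are at most $b$, and $\min(r,\log d'')\le b$.

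Apply Lemma 3.4 to $A'$ and $A''$. For a chain $\mathcal C'$ of $A'$ and a chain $\mathcal C''$ of $A''$, let $J$ be the intersection of their tops. The sizes of these sets $J$ sum to $O(B^2|I|)$. The trace of a term is a union of at most four sets $a\cap c'\cap c''$, where $a$ is an atom of $A$ and $c',c''$ are members of such chains. It therefore suffices to fix $\mathcal C'$ and $\mathcal C''$ with $J$ nonempty, and to find an $(O(B),2)$-sparse family on $J$ from which each such set can be assembled in five pieces.

*Case 1: $r\le b$.* Apply Lemma 3.4 to $A$ on $J$. For each resulting chain, apply Lemma 3.3 inside its top to that chain, $\mathcal C'$ and $\mathcal C''$. The tops have total size $O(B|J|)$, and two pieces suffice.

*Case 2: $\log d''\le b$.* Let $g=\min(d'',|J|)$, so that $\log g\le B$. Order $J$ by $A$ as in (P2). Cut it into at most $2|J|/g$ consecutive blocks of at most $g$ instances. The trace of $a$ consists of a run of whole blocks and at most two intervals lying inside single blocks.

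Treat each block as a linear attribute with at most $g$ values, and argue as in Case 1. This handles each of the two intervals in two pieces, and contributes $O(Bj^2|J|)$ sets of size $j$ in all.

It remains to count the sets $R\cap c'\cap c''$ of size $j$, where $R$ is a run of whole blocks. There are at most $g$ nonempty possibilities for $c''\cap J$. Fix one, and give it a second order in which the members of $\mathcal C'$ are initial segments. Let $x$ be the last element of $R\cap c'\cap c''$ in this order, and let $W$ be the initial segment ending at $x$. Then $R\cap c'\cap c''=R\cap W$.

The block of $x$ lies in $R$, so $x$ is among the first $j$ elements of $c''$ in its block, in the second order. Thus there are at most $2j|J|/g$ choices for $x$. The set $R\cap W$ contains $x$ and consists of $j$ elements of $W$ that are consecutive in the order of $A$. Thus there are at most $j$ choices for it once $x$ is known. The total is at most $g\cdot(2j|J|/g)\cdot j=2j^2|J|$. □

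**Proof of the upper bound in Theorem 3.1.** Since $\beta$ is nondecreasing, it suffices to show that $D(s)=O(s\beta(s))$. Since $\beta(2)=O(\beta(1))$, we may assume $s\ge2$. Let $I$ be a shattered set of size $N=xs$, where $x\ge1$.

Suppose first that $k\ge4$ and $d_4\ge s$, so that $\log s\le\beta(s)$. For the class $H$ of Lemma 2.1 we have $2^N\le\Pi_H(N)^s$. That lemma with $\lambda=s$ gives $x\le O(\beta(s))+\log x+x/8$, and hence $x=O(\beta(s))$.

Otherwise, consider each set of $k$ attributes and single out its $\min(k,3)$ deepest members. The others have depths at most $d_4,\dots,d_k$, all below $s$. For each choice of one atom from each of the others, apply Lemma 3.5 to the subset of $I$ that satisfies the chosen atoms. By (P1) these subsets have total size at most $N\prod_{i=4}^kd_i^2$. All the resulting families together form an $(M,2)$-sparse family on $I$ with

$$M=O\Bigl(B^3\binom nk\prod_{i=4}^kd_i^2\Bigr).$$

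Every subset of $I$ is a union of at most $20s$ of its members. Also $B\le(1+\min(b,\log s))(1+\log x)$. Lemma 3.2 now gives $x=O(\beta(s)+\log(1+\log x))$, and again $x=O(\beta(s))$. □

For the lower bound we treat the three summands of $\beta(s)$ separately. The four-attribute construction in the next proof is a form of the one in [6, 12, 15]. The additional step lets groups of unequal depths share the same terms.

**Lemma 3.6.** $\kappa(s)\ge\frac1{16}\sum_{i=4}^k\log\min(d_i,s)$.

**Proof.** Assume $k\ge4$ and $s\ge2$. Consider first four attributes of depth at least $2^\ell$, and read strings $y\in\{0,1\}^\ell$ as integers. The strings with a given prefix $u$ form an interval $[p,q]$. On two of the attributes, represent $u$ by the levels $(p,2^\ell-1-q)$ and $y$ by the bounds $(y,2^\ell-1-y)$. The levels satisfy the bounds exactly when $u$ is a prefix of $y$. Do the same with reversed strings on the other two attributes. We obtain instances $(u,v)$ and terms $[y,w]$ such that $[y,w]$ covers $(u,v)$ exactly when $u$ is a prefix of $y$ and $v$ is a suffix of $w$.

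Take the $\ell2^{\ell-1}$ instances $(u1,0v)$ with $|u|+|v|=\ell-1$, and give them arbitrary labels $\sigma(u,v)\in\{0,1\}$. For each $w\in\{0,1\}^\ell$, define $y=y(w)$ successively by

$$y_i=w_i\oplus\sigma(y_1\cdots y_{i-1},\;w_{i+1}\cdots w_\ell).$$

Let $i=|u|+1$. If $[y(w),w]$ covers $(u1,0v)$, then $y_i=1$ and $w_i=0$, so $\sigma(u,v)=1$. Conversely, the map $w\mapsto y_1\cdots y_{i-1}w_i\cdots w_\ell$ is a composition of bijections, so it sends some $w$ to $u0v$. If $\sigma(u,v)=1$, the term for this $w$ covers $(u1,0v)$. Thus the $2^\ell$ terms $[y(w),w]$ realize the labels.

Now divide the attributes into consecutive groups of four. For $1\le g\le k/4$ let $\ell_g=\lfloor\log\min(d_{4g},s)\rfloor$, and put $t=2^{\ell_1}\le s$. Take the instances above for group 1. For each $g\ge2$ and each string $z$ of length $\ell_1-\ell_g$, take a copy of the instances for group $g$, and give them the empty prefix and the suffix $z$ on group 1. On all groups not mentioned, an instance has the empty prefix and the empty suffix.

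Given labels, use one term for each $w\in\{0,1\}^{\ell_1}$. On group 1 it is $[y(w),w]$. For group $g\ge2$, write $w=w'z$ with $|w'|=\ell_g$, and use $[y(w'),w']$, computed from the labels of copy $z$. Copy $z$ can be covered only by the terms whose index ends in $z$, and these realize its labels. Hence $D(t)\ge\frac t2\sum_g\ell_g$. Finally, $\sum_{i=4}^k\log\min(d_i,s)\le8\sum_g\ell_g$. □

**Lemma 3.7.** $\kappa(s)=\Omega(\log(1+\min(b,\log s)))$.

**Proof.** Let $\rho=\min(b,\log s)$. Since $\kappa(s)\ge1$, we may assume $\rho\ge768$. Let $q$ be the largest power of two for which $\ell=2^q\log q$ is at most $\rho$. Then $q\ge8$ and $q=\Omega(\log(1+\rho))$.

We represent the strings $y\in\{0,1\}^\ell$ by instances. On an attribute of rank at least $\ell$, give $y$ a value in the atom $a_y$ of Definition 1.1. The atom $a_u$ then tests whether $u$ is a prefix of $y$. Two attributes of depth at least $2^\ell$ can make the same test. Give $y$ the levels $(y,2^\ell-1-y)$, so that a pair of bounds confines $y$ to any desired interval. By the definition of $b$, we can set up two such tests on disjoint sets of attributes, using at most $k$ attributes in all. Apply the second test to reversed strings. A term can now prescribe any prefix together with any suffix.

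Regard $y$ as a word of $2^q$ letters over an alphabet of size $q$. There are $N=2^\ell\le s$ words. A *line* is a set of $q$ words that agree in all letters but one. Every line is the trace of a term. Each word lies on $2^q$ lines, which are otherwise disjoint, and there are $2^qN/q$ lines in all.

Let $P$ be a uniformly random set of words, and let $U$ be the union of the lines contained in $P$. A given word belongs to $U$ with probability

$$\tfrac12\bigl(1-(1-2^{1-q})^{2^q}\bigr)\ge\tfrac12(1-e^{-2})>\tfrac38.$$

Hence $|U|\ge N/8$ with probability at least $1/4$. The expected number of lines in $P$ is $N/q$, so their number exceeds $t=8N/q$ with probability at most $1/8$. Note that $t\le s$.

With probability at least $1/8$, therefore, $P$ contains a trace of a $t$-term concept that has at least $N/8$ elements. A fixed set of that size lies in $P$ with probability at most $2^{-N/8}$. So the $t$-term concepts have at least $2^{N/8-3}\ge2^{N/9}$ traces on the $N$ words. Sauer's lemma gives $D(t)=\Omega(N)=\Omega(tq)$. □

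Inequality (1) gives $\kappa(s)\ge D(1)\ge\frac13k\log(2n/k)$. With Lemmas 3.6 and 3.7, this completes the proof of Theorem 3.1. □

## 4. The Sample Complexity of k-DNF Concepts

The bound $D(s)=O(s\beta(s))$ always holds. It is attained when there is room to repeat the constructions.

Call an attribute of depth $d$ and rank $r$ *$s$-wide* if it has $s$ disjoint atoms, each of which, regarded as an attribute, has depth at least $\sqrt d$ and rank at least $r/2$. Real-valued attributes are $s$-wide. So is a complete tree of height $h\ge2$ with at least $s$ nodes at distance $\lfloor h/2\rfloor$ from the root, and so is the result of joining $s$ copies of any hierarchy under a new root.

**Corollary 4.1.** *If all attributes are $s$-wide, then $D(s)=\Theta(s\beta(s))$.*

**Proof.** For $j\le s$, let $X_j$ be the product of the $j$th of the disjoint atoms of all the attributes. The value of $\beta(s)$ for $X_j$ is at least half its value for $X$. By Theorem 3.1 there is a $t_j\le s$ such that $t_j$ terms shatter $\Omega(t_j\beta(s))$ instances of $X_j$. We may assume that each term has at least one atom, so that it covers nothing in the other spaces. The constructions can thus be combined. Some selection of the $t_j$ has sum between $s/2$ and $s$: take one that is at least $s/2$ if possible, and otherwise add them in turn. □

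A shortened form of the greedy algorithm of [11, Section 6] attains the corresponding sample size when it is boosted.

**Algorithm 4.2** (Truncated greedy algorithm on a weighted sample).

*Step 1.* Repeat $s$ times: among the terms with at most $k$ atoms that cover no negative example, choose one covering the greatest weight of positive examples not yet covered.

*Step 2.* Return the disjunction of the chosen terms.

**Corollary 4.3.** *For fixed $k$, the $k$-DNF concepts with at most $s$ terms can be learned in polynomial time from*

$$O\bigl((s\beta(s)+\log(1/\delta))/\varepsilon\bigr)$$

*examples. If $s\ge2$ and the attributes are $s$-wide, every learning algorithm needs this order of examples for $\varepsilon<1/8$ and $\delta\le1/100$.*

**Proof.** Each round of Algorithm 4.2 takes time $O(n^km^{2k+1})$ on $m$ examples, by the search described in [11]. Some term of the target covers a fraction $1/s$ of the remaining positive weight. The output therefore has weighted error at most $(1-1/s)^s\le1/e$.

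Larsen and Ritzert [13] proved the following. Suppose a procedure returns, for every weighting of the sample, a hypothesis of weighted error at most $1/2-\gamma$ from a class of VC dimension $v$. Then polynomially many calls to it yield a learner with sample complexity $O((v/\gamma^2+\log(1/\delta))/\varepsilon)$. Take $\gamma=1/2-1/e$ and $v=D(s)$. The lower bound follows from Corollary 4.1 and Theorem 1.2(iv). □

The final hypothesis is obtained by voting and need not be a $k$-DNF concept. That the VC dimension determines the optimal sample size is due to Hanneke [10]. What Theorem 3.1 supplies is its value.

## 5. The Bias of k-CNF Concepts

In [11], $k$-CNF and $k$-DNF concepts receive identical bounds. But the complement of an atom need not be an atom, and the two biases turn out to differ. Here a clause is a disjunction of at most $k$ atoms on distinct attributes, so that it contains no internal disjunction. Define $\kappa'(s)$ like $\kappa(s)$, with conjunctions of clauses in place of disjunctions of terms.

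**Theorem 5.1.** *Put $d=d_4$ if $k\ge4$ and $d=1$ otherwise. Then*

$$\kappa'(s)=\Theta_k\bigl(\log2n+\log\min(d,s)\bigr).$$

**Proof.** We pass to complements, which preserves the VC dimension. Single atoms give the lower bound $\Omega(\log2n)$, by (1). In (P3), the complements of $a_{p-2},\dots,a_0$, followed by the set of all values, are bounds for the levels taken in reverse order. For $k\ge4$, the four-attribute construction of Lemma 3.6 therefore applies to complements of clauses and gives $\Omega(\log\min(d,s))$.

If $d\ge s$, the upper bound follows from Theorem 1.2(iii). Otherwise let $I$ be shattered with $t$ clauses, and fix a set of $k$ attributes. Order $I$ as in (P2) for each of the $\min(k,3)$ deepest. In each order, the complement of an atom is the union of an initial and a final segment. So the complement of a clause on these $k$ attributes has a trace that is a union of at most eight sets

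$$T=(c_1\cap c_2\cap c_3)\setminus(a_4\cup\dots\cup a_k).$$

Here $c_1,c_2,c_3$ come from one of at most eight triples of chains, with $c_i=I$ for a missing attribute. The $a_i$, some of which may be absent, are atoms of the remaining attributes.

We count the sets $T$ of size $j$ for one triple by the sampling method of [5]. Mark each atom of the remaining attributes independently with probability $\theta=1/(2jkd^2)$, and delete the instances that lie in marked atoms. Fix $T$ and one representation of it. By (P1), at most $jkd^2$ of these atoms meet $T$, and the $a_i$ are not among them. Thus with probability at least $\theta^k/2$ all the $a_i$ are marked and all of $T$ survives. In that event $T$ is the trace of $c_1\cap c_2\cap c_3$ on the surviving instances. Lemma 3.3 allows only $O(j^2|I|)$ such traces, so there are $O(\theta^{-k}j^2|I|)$ sets $T$.

Over all triples and all sets of attributes we obtain an $(O_k(n^kd^{2k}),k+2)$-sparse family. Every subset of $I$ is a union of at most $8t$ of its members, and Lemma 3.2 finishes the proof. □

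In particular, on two balanced hierarchies 2-CNF is a stronger bias than 2-DNF by an unbounded factor.

## 6. Internal Disjunctive Concepts

An internal disjunctive concept is a conjunction of compound atoms, each a disjunction of atoms of one attribute. Its *size* is the total number of elementary atoms. For size $s\le n$, the bounds of [11] leave its VC dimension between the orders $s\log(2n/s)$ and $s\log n$. Both ends occur, and the shape of the hierarchies plays no part.

**Theorem 6.1.** *Let $2\le s\le n$. The internal disjunctive concepts of size at most $s$ have VC dimension $\Theta(s\log(2n/s))$ on any $n$ tree-structured attributes, and $\Theta(s\log n)$ on $n$ real-valued attributes.*

**Proof.** For trees, the lower bound is (1). The upper bound combines the projections of [11, Section 7] with the idea of stable compression [3].

Fix a hierarchy, an ordered rooted tree $\tau$ and a nonempty set $Q$ of instances. We define a set of nodes $\mathrm{cut}(\tau,Q)$. Let $v$ be the least common ancestor of the values in $Q$. If $\tau$ is a single node, the cut is $\{v\}$. Otherwise divide $Q$ among the children of $v$, obtaining nonempty parts $Q_1,\dots,Q_p$ from left to right. If the root of $\tau$ has exactly $p$ subtrees $\tau_1,\dots,\tau_p$, the cut is $\bigcup_i\mathrm{cut}(\tau_i,Q_i)$. In all other cases it is undefined.

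A *pattern* $\pi$ consists of at most $s$ attributes and an ordered tree for each, with at most $2s$ nodes in all. The number of patterns is at most $K=2\cdot16^s(en/s)^s$. Let $h(\pi,Q)$ be the concept whose compound atoms are the corresponding cuts, when all are defined.

Let $I$ be a shattered set of size $N$, and let $P\subseteq I$ be nonempty. Take a concept of size at most $s$ with trace $P$. Merge compound atoms on the same attribute, which does not increase the size. Discard nodes that lie below other nodes of their compound atom or contain no value of $P$. Then lower each node to the least common ancestor of the values of $P$ in it. The trace is still $P$.

For each node choose at most two members of $P$ whose values have that node as their least common ancestor. This gives a set $P_0\subseteq P$ of at most $2s$ instances, which we may take to be nonempty. For each attribute used, take the tree formed by its nodes and their least common ancestors. These trees form a pattern $\pi$. If $P_0\subseteq Q\subseteq P$, induction on each tree shows that the cut of $Q$ returns exactly the chosen nodes. Hence $h(\pi,Q)\cap I=P$.

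Each nonempty $P$ is thus determined by at least $2^{|P|-2s}$ pairs $(\pi,Q)$. Summing over $P$ gives $(3^N-1)4^{-s}\le K2^N$, so $N=O(s\log(2n/s))$.

For real-valued attributes, the upper bound is Theorem 1.2(iii). For the lower bound let $\ell=\lfloor\log n\rfloor$, and index $2^\ell$ of the attributes by the subsets $S$ of $\{1,\dots,\ell\}$. Take instances $(j,i)$ for $1\le j\le s/2$ and $1\le i\le\ell$. On attribute $S$, the instance $(j,i)$ has value $j$ if $i\in S$, and value 0 otherwise. To exclude exactly the instances $(j,i)$ with $i\in S_j$, forbid the value $j$ on attribute $S_j$, for each $j$. An attribute with $f\ge1$ forbidden values needs $f+1\le2f$ intervals, so the size is at most $s$. Thus $\lfloor s/2\rfloor\ell$ instances are shattered. □

## 7. Conclusion

The bias contributed by a hierarchy can be measured, but it depends on the concept language and on the other attributes. For $k$-DNF concepts, the depths and Strahler numbers determine the capacity per term up to an absolute constant. For $k$-CNF concepts with fixed $k$, the fourth largest depth is the only feature of the hierarchies that matters. For internal disjunctive concepts of size at most $n$, no feature matters.

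Our results have three limitations. First, they give $D(s)$ itself only for wide attributes. For a narrow hierarchy one would also have to know how many disjoint deep or highly branched parts it contains. Second, the constants for $k$-CNF depend on $k$, and clauses may not repeat an attribute. Third, the decomposition in Lemma 3.4 uses the fact that each node has one parent. We do not know what takes the place of the Strahler number in a taxonomy with multiple inheritance.
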